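# Universal Algorithms: A Short Proof for Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith proved that the lazy Subgradient algorithm has pseudo-regret $O(L^2D^2/\Delta)$ against i.i.d costs on any polytope. We give a one-page proof, consisting of an inequality for a single turn, a fourth moment and an integral. It uses no concentration inequality, martingale or adversarial regret bound. The resulting estimate implies both of their explicit bounds for all values of the parameters, and it also covers unbounded costs. We show by example that the companion claim of bounded pseudo-regret on the unit ball is false.

**Keywords:** online linear optimisation, lazy subgradient, pseudo-regret, polytopes, moment method

## 1. Introduction

An online algorithm is called universal if one tuning gives both $O(\sqrt N)$ regret over $N$ turns against an adversary and bounded pseudo-regret against i.i.d costs. For the lazy Subgradient algorithm the first property is classical (Zinkevich, 2003; Shalev-Shwartz, 2012). On polytopes the second is the main result, Theorem 8, of Anderson and Leith (2020). We refer to that paper as AL.

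In this paper we reprove their theorem from first principles. The argument is shorter for three reasons.

1. **Geometry.** AL bound the angle between the mean cost and each normal cone, then track how noise changes the direction of the projection's normal vector (their Lemmas 9–14). We test the optimality condition for the projection at one vertex and apply Cauchy–Schwarz.

2. **Early turns.** AL use the adversarial regret theorem and convert regret to pseudo-regret by Azuma–Hoeffding (their Theorems 1 and 30 and Lemmas 17, 31 and 32). Our geometric inequality is useful from the first update, so none of this is needed.

3. **Late turns.** AL use the vector concentration inequality of Pinelis (1994) and sum over the ordered vertex gaps (their Theorem 29 and Lemmas 15 and 16). We expand a fourth power, and only the smallest gap appears.

### 1.1 Related Work

Mourtada and Gaïffas (2019) proved that Hedge is universal on the simplex, and Anderson and Leith (2019) did the same for Subgradient. Huang et al. (2016) obtained bounded regret for Follow-the-Leader on polytopes with a unique optimal vertex. Zhou et al. (2020) showed that lazy gradient descent almost surely solves a generic stochastic linear program in finitely many steps.

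The closest work is AL and its revised version, which keeps the same method. We know of no other proof of their theorem. From AL we take the idea of examining the vertices of the face exposed by the projection's normal vector. The point where we cut our integral corresponds to their division into early and late turns.

Lemma 2 has relatives in other fields. Without noise it recovers the fact that a small quadratic penalty leaves a linear program exactly solved (Mangasarian and Meyer, 1979), with the threshold in Corollary 2.6 of González-Sanz and Nutz (2024). The principle that a plug-in decision loses at most the estimation error, and loses nothing when that error is below the gap, underlies the fast rates of Audibert and Tsybakov (2007) and Hu et al. (2022). Lemma 3 is the vector form of the calculation in Cantelli's proof of the strong law (Billingsley, 1995, Section 6). None of these results is assumed below.

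### 1.2 Results and Contribution

Theorem 1 in Section 2 bounds the pseudo-regret on a polytope in terms of two moments of the noise. The costs need not be bounded or identically distributed.

Corollary 4 in Section 2.1 is Theorem 8 of AL with its original constants. For their recommended tuning we obtain $LD+25L^2D^2/\Delta$, where their coefficient of $L^2D^2/\Delta$ is at least $60$.

AL also state a bound for the unit ball, their Theorem 2, which the revised version no longer lists among its results. Proposition 5 in Section 3 disproves it. The correct order there is $\log N$.

## Terminology and Notation

The domain $\mathcal P\subset\mathbb R^d$ is a polytope, except in Section 3. We write $\|\cdot\|$ for the Euclidean norm, $D$ for the diameter of $\mathcal P$ and $\Pi$ for the nearest-point projection onto $\mathcal P$. We use the usual first-order condition for $x=\Pi(y)$:

$$(y-x)\cdot z\le (y-x)\cdot x\qquad\text{for all }z\in\mathcal P. \tag{1}$$

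> **Algorithm 1: Lazy Subgradient**
>
> **Data:** a base point $y_1\in\mathbb R^d$ and a parameter $\eta>0$.
>
> Play $x_1=\Pi(y_1)$. After seeing the cost vectors $a_1,\dots,a_n$, play
> $$x_{n+1}=\Pi(y_{n+1}),\qquad y_{n+1}=y_1-\frac{\eta}{\sqrt n}(a_1+\dots+a_n).$$

The cost vectors are independent with common mean $a$. Fix any minimiser $x^*$ of $a\cdot x$ over $\mathcal P$; it need not be unique. The pseudo-regret is

$$\mathcal R=\mathbb E\sum_{i=1}^\infty a\cdot(x_i-x^*).$$

All terms are nonnegative, so the sum and expectation commute. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive values of $a\cdot(v-x^*)$ over vertices $v$. We assume there is such a value, since otherwise $\mathcal R=0$. Finally put

$$\|\mathcal P\|=\max_{x\in\mathcal P}\|x-y_1\|,\qquad B=\frac{\|\mathcal P\|}{\eta},\qquad \varepsilon_n=\frac1{\sqrt n}\sum_{i=1}^n(a-a_i),\qquad r_n=a\cdot(x_{n+1}-x^*).$$

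In this notation $y_{n+1}=y_1-\eta\sqrt n\,a+\eta\varepsilon_n$.

## 2. Polytopes

**Theorem 1** *Let $a_1,a_2,\dots$ be independent with mean $a$, and let $\sigma\ge0$ satisfy*

$$\mathbb E\|a_i-a\|^2\le\sigma^2,\qquad \mathbb E\|a_i-a\|^4\le3\sigma^4\qquad\text{for all }i. \tag{2}$$

*Then for every $y_1\in\mathbb R^d$ and $\eta>0$, Algorithm 1 on $\mathcal P$ has*

$$\mathcal R\le\|a\|D+\frac{D^2}{\Delta}\left(2B^2+6B\sigma+5\sigma^2\right).$$

We need two lemmas. The first is deterministic and contains all the geometry.

**Lemma 2** *For $n\ge1$ let $Z_n=D(B+\|\varepsilon_n\|)/\sqrt n$. Then $r_n\le Z_n$, and $r_n=0$ whenever $Z_n<\Delta$.*

**Proof** Write $x=x_{n+1}$ and $y=y_{n+1}$, and express $x$ as a convex combination of vertices with strictly positive weights. By (1), $x$ maximises the linear function $z\mapsto(y-x)\cdot z$ over $\mathcal P$. Hence so does each of these vertices. At least one of them, say $v$, has $a\cdot v\ge a\cdot x$.

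Substitute $y=y_1-\eta\sqrt n\,a+\eta\varepsilon_n$ into $(y-x)\cdot(v-x^*)\ge0$ to get

$$r_n\le a\cdot(v-x^*)\le\frac1{\sqrt n}\left(\frac{y_1-x}{\eta}+\varepsilon_n\right)\cdot(v-x^*)\le Z_n.$$

Since $v$ is a vertex, $a\cdot(v-x^*)$ is either zero or at least $\Delta$. If $Z_n<\Delta$ it must be zero. ∎

The second lemma controls the noise.

**Lemma 3** *Under (2) we have $\mathbb E\|\varepsilon_n\|^2\le\sigma^2$ and $\mathbb E\|\varepsilon_n\|^4\le3\sigma^4$.*

**Proof** The vectors $X_i=a-a_i$ are independent with mean zero, so $n\,\mathbb E\|\varepsilon_n\|^2=\sum_{i\le n}\mathbb E\|X_i\|^2\le n\sigma^2$. Next,

$$n^2\,\mathbb E\|\varepsilon_n\|^4=\sum_{i,j,k,l\le n}\mathbb E\big[(X_i\cdot X_j)(X_k\cdot X_l)\big].$$

A term vanishes if some index occurs exactly once. The $n$ terms with all indices equal are each at most $3\sigma^4$. In the remaining $3n(n-1)$ terms two indices $p\ne q$ occur twice each. By Cauchy–Schwarz and independence, each such term is at most $\mathbb E\|X_p\|^2\,\mathbb E\|X_q\|^2\le\sigma^4$. The total is at most $3n^2\sigma^4$. ∎

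It remains to add up the turns.

**Proof of Theorem 1** Fix $n\ge1$ and put $t=\Delta\sqrt n/D$ and $\xi=\|\varepsilon_n\|$. Lemma 2 reads

$$\frac{r_n}{\Delta}\le\frac{B+\xi}{t}\,\mathbf 1\{B+\xi\ge t\}.$$

If $t>B$ and the indicator is nonzero, then

$$1\le\frac{B+\xi}{t}\le\frac{\xi}{t-B}\le\left(\frac{\xi}{t-B}\right)^4.$$

The middle step holds because subtracting $B$ from the numerator and denominator cannot decrease a fraction that is at least $1$. Lemma 3 gives $\mathbb E\xi\le\sigma$ and $\mathbb E\xi^4\le3\sigma^4$. Therefore

$$\mathbb E r_n\le\Delta f(t),\qquad f(t)=\min\left\{\frac{B+\sigma}{t},\ \frac{3\sigma^4}{(t-B)^4}\right\},$$

where the second entry is read as $+\infty$ for $t\le B$. Since $f$ is nonincreasing,

$$\sum_{n=1}^\infty\mathbb E r_n\le\Delta\int_0^\infty f\!\left(\frac{\Delta\sqrt w}{D}\right)dw=\frac{D^2}{\Delta}\int_0^\infty 2t f(t)\,dt.$$

Use the first entry of the minimum for $t\le B+\sigma$. Use the second beyond that point, with $u=t-B$. This gives

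$$\int_0^\infty2tf(t)\,dt\le2(B+\sigma)^2+\int_\sigma^\infty\frac{6\sigma^4(B+u)}{u^4}\,du=2(B+\sigma)^2+2B\sigma+3\sigma^2.$$

The right side equals $2B^2+6B\sigma+5\sigma^2$. The first turn adds $a\cdot(x_1-x^*)\le\|a\|D$. ∎

### 2.1 Euclidean Bounds on the Cost Vectors

To recover the theorem of AL we check (2) and compare the formulas.

**Corollary 4 (Theorem 8 of AL)** *Let the cost vectors be i.i.d with mean $a$, and let $\|a_i\|\le L$ and $\|a_i-a\|\le R$. Take any $y_1\in\mathbb R^d$, $\eta>0$ and $\alpha\ge3$, and set $\beta=\frac13-\frac1\alpha$. Then*

$$\begin{aligned}\mathcal R\le LD&+\left(\frac{\|\mathcal P\|^2}{2\eta}+2\eta L^2+\sqrt{\frac\pi2}RD\right)\left(\frac{3\alpha D^2}{2\eta\Delta}+\frac{\eta\Delta}{\alpha D^2}\right)\\&+\frac{4R^2D^2}{\beta^2}\left(\frac1{\Delta_{\max}}+\frac2\Delta\right)\exp\left(-\frac12\left(\frac{\alpha\beta\|\mathcal P\|}{\eta R}\right)^2\right).\end{aligned} \tag{3}$$

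*The last term is read as $0$ if $R=0$, and as $+\infty$ if $R>0$ and $\alpha=3$. When $y_1\in\mathcal P$ and $\eta=D/(2L)$ we also have*

$$\mathcal R\le\left(2LD+\sqrt{\frac\pi2}RD\right)\left(\frac{30LD}{\Delta}+\frac{11}{20}\right)+\frac{15R^2D^2}{\Delta}. \tag{4}$$

**Proof** Condition (2) clearly holds with $\sigma=R$. It also holds with $\sigma=L$, because

$$\mathbb E\|a_i-a\|^2\le L^2-\|a\|^2\qquad\text{and}\qquad\|a_i-a\|^2\le2(L^2+\|a\|^2)$$

together give $\mathbb E\|a_i-a\|^4\le2L^4$. So Theorem 1 applies with $\sigma=\min\{L,R\}$. Note also that $\Delta\le\|a\|D\le LD$.

For (4), the tuning gives $B\le2L$. Hence

$$\mathcal R\le LD+\frac{25L^2D^2}{\Delta}\le\frac{26L^2D^2}{\Delta},$$

while the right side of (4) is at least $60L^2D^2/\Delta$.

For (3), first suppose $R>0$. We may assume $\alpha>3$. Put $s=\alpha\beta>0$, so that $\alpha=3(1+s)$ and $1/\beta=3(1+1/s)$. After discarding nonnegative terms, the right side of (3) is at least $LD+QD^2/\Delta$, where

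$$Q=\frac94B^2+9L^2+\frac94sB^2+72\left(R+\frac Rs\right)^2\exp\left(-\frac{s^2B^2}{2R^2}\right).$$

If $sB\ge2R$, the third term is at least $\frac92BR$. If $sB<2R$, the fourth is at least $72e^{-2}(R+B/2)^2\ge\frac92BR$. In either case

$$Q\ge\frac94B^2+\frac92B\sigma+9\sigma^2=\left(2B^2+6B\sigma+5\sigma^2\right)+\frac{(B-3\sigma)^2+7\sigma^2}{4},$$

so Theorem 1 implies (3). If $R=0$ then $\sigma=0$, and the term $\frac94B^2$ alone suffices. ∎

The terms kept in this comparison are also present, with coefficients at least as large, in Theorem 2 of the revised version of AL. So that theorem follows too.

## 3. The Unit Ball

Theorem 2 of AL asserts that $\mathcal R$ is finite on the unit ball, for $y_1=0$ and bounded i.i.d costs with nonzero mean. This fails already in the plane.

**Proposition 5** *Let $a_i=(1,s_i)$, where the $s_i$ are independent uniform signs. Run Algorithm 1 on the unit disc with $y_1=0$ and any $\eta>0$. Then $\mathbb E r_n\ge1/(4n)$ for all $n\ge1$, and so $\mathcal R=\infty$.*

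**Proof** Here $a=(1,0)$ and $x^*=(-1,0)$. Put $m=(s_1+\dots+s_n)/n$. Projection onto the disc is radial, so $x_{n+1}=-c(1,m)$ for some $0\le c\le(1+m^2)^{-1/2}$. Thus

$$r_n=1-c\ge1-(1+m^2)^{-1/2}\ge m^2/4.$$

For the last step, note that $m^2\le1$ and that $u\mapsto1-(1+u)^{-1/2}$ is concave, vanishes at $0$ and exceeds $1/4$ at $1$. Finally $\mathbb E m^2=1/n$. ∎

The discrepancy comes from a sign in Lemma 4 of AL. The integral $\int_0^1e^{-kx}dx$ is evaluated there as $(e^{-k}-1)/k$ rather than $(1-e^{-k})/k$, which loses a term of order $1/n$.

A logarithmic upper bound is known (Anderson and Leith, 2021), and it also follows from (1). Taking $z=x^*$ there gives

$$r_n\le\frac{B+\|\varepsilon_n\|}{\sqrt n}\,\|x_{n+1}-x^*\|.$$

On the ball $x^*=-a/\|a\|$, so $\|x_{n+1}-x^*\|^2\le2-2x_{n+1}\cdot x^*=2r_n/\|a\|$. Combining these inequalities with Lemma 3 yields

$$\mathbb E r_n\le\frac{2(B+\sigma)^2}{n\|a\|}.$$

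This matches the order in Proposition 5.

## 4. Open Problems

We have not determined the best constants in Theorem 1. Take $\mathcal P=[0,D]$, constant costs $\Delta/D$ and $y_1=\eta B\ge D$. Then $x_{n+1}=D$ whenever $\sqrt n\le(B-D/\eta)D/\Delta$, so $\mathcal R\ge(B-D/\eta)^2D^2/\Delta$. Letting $B$ grow shows that the best coefficient of $B^2$ lies between $1$ and $2$.

The fourth moment is used only to make the integral converge at infinity. It would be interesting to find an equally short argument for i.i.d costs that assumes only finite variance.

## References

Daron Anderson and Douglas Leith. Optimality of the subgradient algorithm in the stochastic setting. arXiv:1909.05007, 2019.

Daron Anderson and Douglas Leith. Universal algorithms: Beyond the simplex. arXiv:2004.01739, 2020. Later revised under the title *Lazy online gradient descent is universal on polytopes*. Statement numbers refer to the original unless noted.

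Daron Anderson and Douglas Leith. The lazy online subgradient algorithm is universal on strongly convex domains. *Advances in Neural Information Processing Systems* 34, 2021.

Jean-Yves Audibert and Alexandre Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

Patrick Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

Alberto González-Sanz and Marcel Nutz. Quantitative convergence of quadratically regularized linear programs. arXiv:2408.04088, 2024.

Yichun Hu, Nathan Kallus and Xiaojie Mao. Fast rates for contextual linear optimization. *Management Science*, 68(6), 2022. arXiv:2011.03030.

Ruitong Huang, Tor Lattimore, András György and Csaba Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. *Advances in Neural Information Processing Systems* 29, 2016.

Olvi Mangasarian and Robert Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17(6), 1979.

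Jaouad Mourtada and Stéphane Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *Journal of Machine Learning Research*, 20, 2019.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

Shai Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2), 2012.

Zhengyuan Zhou, Panayotis Mertikopoulos, Nicholas Bambos, Stephen Boyd and Peter Glynn. On the convergence of mirror descent beyond stochastic convex programming. *SIAM Journal on Optimization*, 30(1), 2020. arXiv:1706.05681.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*, 2003.
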